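# Global reduction of the generalized triangular form by dynamic extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the problem, left open by Pavlichkov, of reducing the coordinate-free generalized triangular form to the triangular form. A smooth system on a connected manifold, with any number of controls, belongs to the generalized class if and only if it has a dynamic extension, subject to a constant rank condition, which a global change of state makes block triangular with surjective links. The extension can be placed on a Euclidean space exactly when the manifold is contractible. Hence a regular equilibrium of such a system is globally stabilizable by periodic dynamic feedback if and only if the manifold is contractible. Static feedback does not suffice, even in the plane. We also classify the affine single-input systems that are feedback linearizable near every point in two cases: when they belong to the generalized class, and when the state manifold is compact and of dimension at least three.

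**Key words:** Triangular form, global equivalence, dynamic extension, global stabilization, holonomy.

**Mathematics subject classification:** 93B10, 93B17, 93B05, 93D15, 57R30.

## 1. Introduction.

A canonical form is useful when one can recognize the systems reducible to it. For the Brunovsky form, the local problem was solved in [15], [16]. The global problem is harder, because the leaves of the relevant distributions can be arranged in complicated ways. The global criteria of [4], [8], [21] therefore involve further hypotheses, such as completeness of suitable vector fields.

The triangular systems
$$\dot z_i=F_i(z_0,\dots,z_{i+1}),\qquad i=0,\dots,r, \tag{1}$$
with control $z_{r+1}$, go back to Korobov [17]. In the singular case, where $\partial F_i/\partial z_{i+1}$ may lose rank, they need not be linearizable [5], [21]. They still have a good global theory if every *link* $z_{i+1}\mapsto F_i$ is surjective. They are then globally controllable [18], and globally stabilizable at regular equilibria [20], [7].

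Pavlichkov [19] replaced the coordinates in (1) by a flag of foliations, and surjectivity by a condition on the transport of the drift along the leaves. He proved global controllability for single-input systems of this *generalized triangular form*. He also gave an example which is not globally triangular, and asked how far the new class can be reduced to the old one.

We answer this question for $C^\infty$ systems. The reduction is always possible after a dynamic extension with auxiliary controls. Under a constant rank condition, this property characterizes the class (theorem 3.1). The controllability theorem of [19] follows, for any number of controls and any connected manifold. So does a necessary and sufficient condition for global dynamic stabilization of a regular equilibrium.

The extension cannot be omitted. There is a planar system of the class for which no continuous static feedback, even a time-varying one, prevents finite escape (example 3.1). Moreover, single-input systems of the class exist on every connected noncompact parallelizable manifold of dimension at least two (theorem 3.3).

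By contrast, affine single-input systems without singular points are rigid (theorem 3.2). Those of the generalized class are Brunovsky systems on a Euclidean space or a cylinder. On compact manifolds of dimension at least three, local linearizability alone leaves just two families.

The substitution used in our reduction descends from the Goh transformation [11] and the reduction of Agrachev and Sarychev [1]. The family of diffeomorphisms in lemma 5.1 is similar to a dominating spray in Gromov's sense [12]. Dynamic feedback does not enlarge the class of locally linearizable single-input systems [6]; the obstruction removed here is global.

## 2. Notation and preliminaries.

Manifolds are Hausdorff, second countable and without boundary. Maps are $C^\infty$ unless stated otherwise, and distributions have constant rank. We write $\Phi_V^t$ for the flow of $V$, and $g^*a(x)=(dg_x)^{-1}a(g(x))$ for a local diffeomorphism $g$.

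Let $\Delta$ be an involutive distribution on $M$. A path $\gamma$ from $x$ to $y$ in a leaf has a linear holonomy
$$h_\gamma:T_xM/\Delta(x)\to T_yM/\Delta(y).$$
This map is the identity in the coordinates given by first integrals continued along $\gamma$. We use three standard facts.

**(H1)** $h_\gamma$ depends only on the homotopy class of $\gamma$ in the leaf.

**(H2)** Let $g_t$ be local diffeomorphisms with $g_0=\mathrm{id}$ and $\partial_tg_t\in\Delta$. Then $g_1$ preserves every involutive distribution containing $\Delta$, and its differential at $x$ induces the holonomy along $t\mapsto g_t(x)$.

**(H3)** If a map sends the leaves of one foliation into the leaves of another, its differential intertwines their linear holonomies.

For a vector field $a$, let $H_\Delta a(x)\subset T_xM$ be the union of the cosets $h_\gamma^{-1}\big(a(y)+\Delta(y)\big)$ over all leafwise paths starting at $x$. Equivalently, it is the union of the sets $g^*a(x)+\Delta(x)$, where $g$ runs over the compositions of local flows of fields in $\Delta$. The second description is the one used in [19].

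We consider (1) on $Z=Z_0\times\mathbf R^{m_1}\times\dots\times\mathbf R^{m_r}$, where $Z_0$ is a manifold and $F_0\in T_{z_0}Z_0$. We denote by $D_k$ the distribution tangent to the last $k+1$ factors, and put $A=(F_0,\dots,F_{r-1},0)$.

**Theorem 2.1.** *Let $Z_0=\mathbf R^{m_0}$, and let all links of (1) be surjective.*

*(i) ([18], theorem 1.1 of the preprint.) On any interval $[t_0,T]$, any state can be steered to any other by a continuous control which depends continuously, in the uniform norm, on the two states.*

*(ii) ([20].) Suppose that at $(z^*,z_{r+1}^*)$ all $F_i$ vanish and all $\partial F_i/\partial z_{i+1}$ are onto. Then a time-periodic $C^1$ feedback makes $z^*$ globally asymptotically stable.*

## 3. Main results.

Let $M$ be a connected manifold of dimension $n$. Consider a system
$$\dot x=f(x,u),\qquad x\in M,\quad u\in\mathbf R^m, \tag{2}$$
and the following conditions.

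**(A)** *There are a vector field $a$ and an involutive distribution $\Delta_0$ such that $f(x,\mathbf R^m)=a(x)+\Delta_0(x)$ for all $x$.*

**(B)** *There are involutive distributions $\Delta_0\subset\Delta_1\subset\dots\subset\Delta_r=TM$ such that*
$$H_{\Delta_{k-1}}a(x)=a(x)+\Delta_k(x),\qquad x\in M,\quad k=1,\dots,r.$$

Both conditions depend only on $a$ modulo $\Delta_0$. The class of [19] is the case of simply connected $M$, with $m=1$ and $\operatorname{rank}\Delta_k=k+1$.

An equilibrium $(x^*,u^*)$ is *regular* if, at this point, the columns of $f_u,f_xf_u,\dots,f_x^kf_u$ span $\Delta_k(x^*)$ for every $k$. In the class of [19], this means that the linearization is controllable.

**Definition 3.1.** *A system*
$$\dot x=f(x,u),\qquad \dot w=g(x,w,u,v),\qquad w\in\mathbf R^q,\quad v\in\mathbf R^l, \tag{3}$$
*is a **triangular extension** of (2) if the following two conditions hold.*

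*1) A diffeomorphism of $M\times\mathbf R^q$ onto some $Z$ takes (3) to a system (1) with surjective links and with control $z_{r+1}=(u,v)$.*

*2) For the resulting projection $\pi:Z\to M$ and every $k$, the space $d\pi(D_k(z))$ depends only on $\pi(z)$ and has constant dimension.*

**Theorem 3.1.** *System (2) has a triangular extension if and only if it satisfies (A) and (B). It then has one with Euclidean $Z_0$ if and only if $M$ is contractible. In both cases the extension can be chosen with the following properties.*

*(L) Every smooth trajectory $(x(\cdot),u(\cdot))$ of (2) on a compact interval lifts, from every initial value of $w$, to a trajectory of (3) on the whole interval.*

*(E) For a given regular equilibrium $(x^*,u^*)$, the state $(x^*,0)$ and the control $(u^*,0)$ satisfy the hypothesis of theorem 2.1(ii).*

**Remark 3.1.** The idea is visible for $\dot x=a+ub$ with $n=2$ and $b$ complete and nowhere zero. Add the equations $\dot s=u-c$, $\dot c=v$, and put $x=\Phi_b^s(z_0)$. Then
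$$\dot z_0=(\Phi_b^s)^*a(z_0)+c\,b(z_0).$$
Condition (B) says precisely that the right-hand side is surjective in the block $z_1=(s,c)$.

**Corollary 3.1.** *Let (2) satisfy (A) and (B).*

*(i) It is globally controllable in any time by continuous controls.*

*(ii) The steering controls can be chosen to depend continuously on the two endpoints if and only if $M$ is contractible.*

*(iii) Let $(x^*,u^*)$ be a regular equilibrium. There is a time-periodic $C^1$ feedback $u=\kappa_1(t,x,w)$, $\dot w=\kappa_2(t,x,w)$, with $w$ in some $\mathbf R^q$, making $(x^*,0)$ globally asymptotically stable, if and only if $M$ is contractible.*

**Proof.** Any two points of $Z_0$ lie in an open set diffeomorphic to a Euclidean space. Restricting $z_0$ to this set and applying theorem 2.1(i) gives (i). Sufficiency in (ii) and (iii) follows from theorems 3.1 and 2.1.

Necessity is the usual topological obstruction; compare [3]. In (ii), the trajectories ending at a fixed point contract $M$. In (iii), attraction is uniform on compact sets, so every map of a sphere into $M$ is homotopic to a map into a coordinate ball. Thus all homotopy groups of $M$ vanish. ∎

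**Example 3.1.** On the slit plane $M=\mathbf R^2\setminus\{x_1\ge0,\ x_2=0\}$, which is diffeomorphic to $\mathbf R^2$, consider
$$\dot x_1=1+x_2\sin x_2,\qquad \dot x_2=u.$$
Every vertical leaf contains a half-line, so (A) and (B) hold. There are regular equilibria with $\pi<x_2<3\pi/2$, and corollary 3.1(iii) applies to them. Nevertheless, for every continuous feedback $u(t,x)$, some maximal solution starting at $t=0$ is not defined on $[0,1]$.

Assume otherwise. Let $|u|\le C$ on $[0,1]\times[-1,0]\times\{1\le|x_2|\le3\}$, with $C\geq 1$, and take $0<\delta<1/C$. Consider the solutions starting on $\{-\delta\}\times[-2,2]$. We have $\dot x_1\ge1$ while $|x_2|\le3$. As long as $x_1\le0$, passing from $|x_2|=2$ to $|x_2|=1$ or $3$ takes longer than $\delta$.

Hence all these solutions reach $x_1=0$ by time $\delta$, and those starting at the two endpoints arrive with opposite signs of $x_2$. The arrival points form a connected set, by Kneser's theorem with $x_1$ as the independent variable. This set therefore contains the origin, which is not in $M$.

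We next consider systems
$$\dot x=a(x)+u\,b(x),\qquad u\in\mathbf R,\quad n\ge2. \tag{4}$$
Two such systems are *globally feedback equivalent* if a diffeomorphism identifies their fields of affine lines $a+\mathbf Rb$. We call (4) *everywhere regular* if $b,\mathrm{ad}_ab,\dots,\mathrm{ad}_a^{n-1}b$ are independent at each point and the first $n-1$ of them span an involutive distribution. This is the condition for feedback linearizability near every point [15], [16].

**Theorem 3.2.** *Let (4) be everywhere regular on a connected manifold $M$.*

*(a) It satisfies (B) if and only if it is globally feedback equivalent to*
$$\dot y_0=y_1,\ \dots,\ \dot y_{n-2}=y_{n-1},\qquad \dot y_{n-1}=u$$
*on $\mathbf R^n$ or on $(\mathbf R/\mathbf Z)\times\mathbf R^{n-1}$.*

*(b) If $M$ is compact and $n\ge3$, it is globally feedback equivalent either to*
$$\dot y_0=y_1,\ \dots,\ \dot y_{n-2}=y_{n-1},\qquad \dot y_{n-1}=|y|\,u \tag{5}$$
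*on a Hopf manifold $(\mathbf R^n\setminus\{0\})/(y\sim\lambda y)$, $\lambda>1$, or, with $n=3$, to the left-invariant system*
$$\dot g=g\begin{pmatrix}0&1\\u&0\end{pmatrix} \tag{6}$$
*on $\Gamma\backslash\widetilde{SL}_2(\mathbf R)$, where $\Gamma$ is a cocompact lattice.*

Systems (5) and (6) are everywhere regular, so the list in (b) is exact. In particular, on a sphere or a torus of dimension at least three, every system (4) fails to be locally linearizable somewhere.

**Theorem 3.3.** *Every connected noncompact parallelizable manifold of dimension $n\ge2$ carries a system (4) satisfying (A) and (B) with $\operatorname{rank}\Delta_k=k+1$. Conversely, a simply connected manifold carrying such a system is parallelizable.*

Thus the class of [19] contains systems on the Whitehead manifold and on every exotic $\mathbf R^4$. These have no global coordinates, yet they have triangular extensions on standard Euclidean spaces. We do not decide whether the class contains a system on a compact simply connected manifold.

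## 4. The reduction of theorem 3.1 to a back-stepping procedure.

We first prove necessity. Given a triangular extension, put $\Delta_k=d\pi(D_k)$. Every field in $\Delta_k$ is $\pi$-related to a field in $D_k$, so $\Delta_k$ is involutive. Also $\Delta_r=TM$.

The admissible velocities of (1) form $A+D_0$. Projecting them gives (A), with $a=f(\cdot,0)$. Adding a section of $D_0$ to $A$, we obtain a field $\tilde A$ which is $\pi$-related to $a$.

Triangularity gives $[D_{k-1},\tilde A]\subset D_k$, hence $[\Delta_{k-1},a]\subset\Delta_k$. For $V\in\Delta_{k-1}$ we get
$$\frac d{dt}(\Phi_V^t)^*a=(\Phi_V^t)^*[V,a]\in\Delta_k.$$
Therefore $H_{\Delta_{k-1}}a\subset a+\Delta_k$. On the other hand, varying $z_{r-k+1}$ and using surjectivity of $F_{r-k}$ shows that $H_{D_{k-1}}\tilde A=\tilde A+D_k$. By (H3), the image of this set under $d\pi$ lies in $H_{\Delta_{k-1}}a$. This proves (B).

From now until the end of section 5, assume (A) and (B). If a regular equilibrium is given, take $a=f(\cdot,u^*)$, so that $a(x^*)=0$.

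Fix $k$ and put $p=r-k$. Consider a manifold $Z=M\times\mathbf R^{m_1}\times\dots\times\mathbf R^{m_p}$, surjective links $F_0,\dots,F_{p-1}$, and a map $\pi:Z\to M$. Define $A$ and $D_j$ as in section 2, with $p$ in place of $r$. A *motion* is a smooth curve with $\dot z\in A+D_0$. We call these data a *model of level $k$* if the following hold.

1) Each map $\pi(\cdot,z_1,\dots,z_p)$ is a diffeomorphism of $M$, and $\pi(\cdot,0,\dots,0)=\mathrm{id}$.

2) $d\pi(D_j)=\Delta_{k+j}$ for $j=0,\dots,p$.

3) $d\pi(A)\in a+\Delta_k$.

4) Let $x(\cdot)$ be a smooth solution of $\dot x\in a+\Delta_k$ on $I=[t_0,T]$. Every germ at $t_0$ of a motion projecting to $x(\cdot)$ extends to such a motion on $I$.

5) If a regular equilibrium is given, then at $(x^*,0,\dots,0)$ all $F_i$ vanish and all $\partial F_i/\partial z_{i+1}$ are onto.

**Theorem 4.1.** *If there is a model of level $k\ge1$, then there is a model of level $k-1$.*

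We show that this implies the rest of theorem 3.1. The data $Z=M$, $A=0$, $\pi=\mathrm{id}$ form a model of level $r$. By induction we obtain a model of level $0$.

For this model, $d\pi:D_0(z)\to\Delta_0(\pi(z))$ is a surjective bundle map. Choose a smooth right inverse $R_z$, and a smooth family of linear maps $K_z$ from some $\mathbf R^l$ onto its kernel. The latter exists because every vector bundle over a manifold is spanned by finitely many sections. Put
$$F_r(z,u,v)=R_z\big(f(\pi(z),u)-d\pi(A(z))\big)+K_zv.$$
This link is surjective by (A). Along the resulting system (1), the point $x=\pi(z)$ satisfies $\dot x=f(x,u)$. By 1), the map $z\mapsto(x,w)$ with $w=(z_1,\dots,z_r)$ is a diffeomorphism. Together with 2), this gives a triangular extension.

Property (E) follows from 5) and the equality $\operatorname{Im}f_u(x^*,u^*)=\Delta_0(x^*)$. To prove (L), solve the extended system for a short time with $v=0$, and extend the resulting germ by 4). The vector $\dot z_r-F_r(z,u,0)$ lies in the image of $K_z$, so it equals $K_zv(t)$ for a smooth $v(\cdot)$.

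If $Z_0$ is Euclidean, so is $M\times\mathbf R^q$, and $M$ is contractible. Conversely, let $M$ be contractible. By Stallings' theorem [22], a contractible manifold of dimension at least five which is simply connected at infinity is diffeomorphic to a Euclidean space. This applies to $M\times\mathbf R^5$.

Add to (2) the equations $\dot w_0=v_0$, $w_0\in\mathbf R^5$. The product system satisfies (A) and (B) with the distributions $\Delta_k\oplus\mathbf R^5$, and regular equilibria remain regular. The construction above, applied to the product, gives the required extension with $Z_0=M\times\mathbf R^5\cong\mathbf R^{n+5}$.

## 5. Proof of theorem 4.1.

Condition (B) allows compositions of arbitrarily many flows. The next lemma, proved in section 6, replaces them by one finite-dimensional family. It also makes this family submersive along the leaves, including at singular points of the system.

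**Lemma 5.1.** *For every involutive distribution $\Delta$ on $M$ there is a smooth family of diffeomorphisms $\Psi_s$ of $M$, $s\in\mathbf R^N$, with $\Psi_0=\mathrm{id}$, such that:*

*(i) the image of $\partial_s\Psi_s(x)$ is $\Delta(\Psi_s(x))$ for all $s$ and $x$;*

*(ii) for every leafwise path $\gamma$ from $x$ to $y$, there is an $s$ such that $\Psi_s(x)=y$ and $d\Psi_s$ induces $h_\gamma$ at $x$.*

Take a model of level $k$, and apply the lemma to $\Delta_{k-1}$. By (H2), each $\Psi_s$ preserves $\Delta_{k-1},\dots,\Delta_r$. Put
$$Q_z=(\Delta_k/\Delta_{k-1})(\pi(z)),\qquad \phi(z,s)=\Psi_s^*a(\pi(z))-d\pi(A(z))\pmod{\Delta_{k-1}}.$$
By (H2), (B) and 3), we have $\phi(z,s)\in Q_z$. By lemma 5.1(ii) and (B), the map $\phi(z,\cdot)$ is onto $Q_z$.

By 2), $d\pi$ induces a surjective bundle map $D_0(z)\to Q_z$. Choose a smooth right inverse $R_z$, and a smooth family $K_z$ of linear maps from some $\mathbf R^l$ onto its kernel. Introduce the new block $z_{p+1}=(s,c)\in\mathbf R^N\times\mathbf R^l$, and define
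$$F_p(z,s,c)=R_z\phi(z,s)+K_zc,\qquad \pi'(z,s,c)=\Psi_s(\pi(z)). \tag{7}$$
The link $F_p$ is onto $D_0(z)$. We check 1)–5), marking the new objects by primes.

Condition 1) is immediate. Lemma 5.1(i) gives $d\pi'(D_0')=\Delta_{k-1}$. Hence
$$d\pi'(D'_{j+1})=d\Psi_s(\Delta_{k+j})+\Delta_{k-1}=\Delta_{k+j},$$
which is 2). By (7), $d\pi(A+F_p)\equiv\Psi_s^*a$ modulo $\Delta_{k-1}$. Applying $d\Psi_s$ gives 3).

For 4), let $\dot x\in a+\Delta_{k-1}$ on $I$, and let $(\hat z,\hat s,\hat c)$ be a germ of a motion over $x(\cdot)$. Extend the germ $\hat s$ to any smooth function $s$ on $I$, and put $y(t)=\Psi_{s(t)}^{-1}(x(t))$. Since $\partial_s\Psi_s$ takes values in $\Delta_{k-1}$,
$$\dot y\equiv\Psi_s^*a(y)\pmod{\Delta_{k-1}}. \tag{8}$$
In particular $\dot y\in a+\Delta_k$. By the induction hypothesis, $\hat z$ extends to a motion $z$ on $I$ with $\pi(z)=y$.

By (8), the vector $\dot z_p-R_z\phi(z,s)$ lies in the image of $K_z$. Write it as $K_zc(t)$ with $c$ smooth. Near $t_0$ the function $\hat c$ solves the same linear equation, so a cutoff allows us to take $c=\hat c$ there. This proves 4).

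At $z^*=(x^*,0,\dots,0)$ we have $A(z^*)=0$ and $a(x^*)=0$, so $F_p(z^*,0,0)=0$. For $\sigma\in\mathbf R^N$ put $V_\sigma=\partial_s\Psi_s|_{s=0}\,\sigma$. Then
$$\partial_s\phi(z^*,0)\sigma\equiv[V_\sigma,a](x^*)=f_x(x^*,u^*)V_\sigma(x^*)\pmod{\Delta_{k-1}}.$$
The vectors $V_\sigma(x^*)$ fill $\Delta_{k-1}(x^*)$. By regularity, $\partial_s\phi(z^*,0)$ is onto $Q_{z^*}$, and 5) follows from (7). ∎

## 6. Proof of lemma 5.1.

Choose complete vector fields $e_1,\dots,e_\nu$ spanning $\Delta$, and put
$$\Theta_\xi=\Phi_{e_1}^{\xi_1}\circ\dots\circ\Phi_{e_\nu}^{\xi_\nu}.$$
The image of $\partial_\xi\Theta_\xi(x)$ lies in $\Delta$. It equals $\Delta$ for $(\xi,x)$ in a neighborhood of $\{0\}\times M$.

For a smooth function $\rho>0$ on $M$, put
$$\Xi_\xi(x)=\Theta_{\rho(x)\xi}(x),\qquad |\xi|<1.$$
Both $\rho$ and $|d\rho|$ can be made smaller than any given positive continuous function: take $\rho=\sum\varepsilon_i\chi_i$, where $\{\chi_i\}$ is a partition of unity with compact supports. We may therefore assume that $\partial_\xi\Xi_\xi(x)$ is always onto $\Delta$, and that all $\Xi_\xi$ lie in a prescribed strong $C^1$ neighborhood of the identity. Diffeomorphisms form an open set in this topology [14, chapter 2], so all $\Xi_\xi$ may be assumed to be diffeomorphisms.

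Enumerate as $g_1,g_2,\dots$ all finite words in the flows $\Phi_{e_j}^t$ with rational times. Each word gives an isotopy from the identity to $g_i$ with velocity in $\Delta$. Run these isotopies forward and back in turn, reparametrized to be stationary near the junctions. This gives a smooth family of diffeomorphisms $P_\tau$, $\tau\in\mathbf R$, such that
$$\partial_\tau P_\tau\in\Delta,\qquad P_\tau=\mathrm{id}\ \ (\tau\le0),\qquad P_{2i-1}=g_i.$$
Put $\Psi_{(\tau,\xi)}=P_\tau\circ\Xi_\xi$, and identify the unit ball with $\mathbf R^\nu$, keeping the origin fixed. Since $P_\tau$ preserves $\Delta$, (i) holds.

For (ii), lift $\gamma$ to the universal cover of its leaf, with endpoints $\tilde x,\tilde y$. The map $\xi\mapsto\Xi_\xi(x)$ lifts to a submersion whose image $O$ is a neighborhood of $\tilde x$. The lifted fields $e_j$ are complete and span the tangent bundle of the cover. Hence some word in their flows takes $\tilde y$ to $\tilde x$.

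Approximating its times by rational numbers, we find an $i$ such that the lifted word $g_i^{-1}$ takes $\tilde y$ into $O$. Thus, for some $\xi$, the path $\gamma$ is homotopic in the leaf to $t\mapsto\Xi_{t\xi}(x)$ followed by the track of the word $g_i$. By (H1) and (H2), $s=(2i-1,\xi)$ satisfies (ii). This proves the lemma, and with it theorem 3.1. ∎

## 7. Proof of theorem 3.2.

### 7.1. Brunovsky charts.

Put $\Delta_k=\operatorname{span}\{b,\dots,\mathrm{ad}_a^kb\}$. In this section a *leaf* is a leaf of $\Delta_{n-2}$, and a set is *saturated* if it is a union of leaves.

Let $y_0$ be a local first integral of $\Delta_{n-2}$ with $dy_0\ne0$. The functions $y_j=L_a^jy_0$, $j<n$, are coordinates in which
$$a\equiv\sum_{j<n-1}y_{j+1}\partial_j\pmod b,\qquad \Delta_k=\operatorname{span}\{\partial_{n-1-k},\dots,\partial_{n-1}\}.$$
We fix the sign of $y_0$ by requiring $L_by_{n-1}>0$. Two such charts are locally related by $\tilde y_0=h(y_0)$ with $h'>0$, and by
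$$\tilde y_j=h'(y_0)y_j+\sum c_{j_1\dots j_i}\,h^{(i)}(y_0)\,y_{j_1}\cdots y_{j_i},\qquad j\ge1. \tag{9}$$
The sum is over $i\ge2$ and positive indices with $j_1+\dots+j_i=j$, and the coefficients $c$ are constants. These are the known symmetries of the Brunovsky form [9].

By (9), the following objects are globally defined:
$$E=\sum_{j=1}^{n-1}j\,y_j\partial_j,\qquad S_k=\{y_1=\dots=y_{k-1}=0\},\quad 2\le k\le n.$$
The set $S_n$ consists of the equilibria of (4) and is the zero set of $E$. It is a closed one-dimensional submanifold, possibly empty, transverse to the leaves.

Continuing a germ of $y_0$ along the paths in a leaf $L$ gives a local diffeomorphism of its universal cover,
$$\mathrm{dev}=(y_1,\dots,y_{n-1}):\tilde L\to\mathbf R^{n-1}.$$

### 7.2. Proof of (a).

In continued charts we see that $H_{\Delta_{k-1}}a(x)$ is contained in $a(x)+\Delta_k(x)$ and has interior there. Hence the flag in (B) can only be the one above. Condition (B) then says:

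(∗) for $j=0,\dots,n-2$, the function $y_{j+1}$ takes all real values on each component of each level set of $(y_1,\dots,y_j)$ in $\tilde L$.

Both systems listed in (a) satisfy (∗).

Conversely, assume (∗). Taking $j=n-2$, we see that $\partial_{n-1}$ is complete on $\tilde L$. Its flow identifies $\tilde L$ with $\{y_{n-1}=0\}\times\mathbf R$. The first factor is connected and satisfies (∗) with one coordinate fewer. By induction, $\mathrm{dev}$ is a diffeomorphism.

Thus exactly one point of $\tilde L$ lies over $S_n$. Deck transformations must fix it, so $\tilde L=L$. The map $\eta:M\to S_n$ sending each leaf to its equilibrium is locally given by holonomy, and is therefore a smooth submersion. Hence $S_n$ is connected, and we identify it with $\mathbf R$ or $\mathbf R/\mathbf Z$. The map
$$(\eta,L_a\eta,\dots,L_a^{n-1}\eta) \tag{10}$$
is a local diffeomorphism and is bijective on each fibre of $\eta$. It is the required equivalence. ∎

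### 7.3. Proof of (b).

Now $M$ is compact, so $E$ has a complete flow $\varphi_t$. The set $S_n$ is a finite union of circles.

**Lemma 7.1.** *For each circle $C\subset S_n$, the set $U_C$ of points tending to $C$ as $t\to-\infty$ is open and saturated. There is a diffeomorphism $U_C\to C\times\mathbf R^{n-1}$ of the form (10), and the fibres of $\eta:U_C\to C$ are leaves.*

**Proof.** Near $C$, let $\eta$ be the projection to $C\cong\mathbf R/\mathbf Z$ along the leaves. Then (10) identifies a neighborhood of $C$ with $C\times(\text{ball})$ and takes $E$ to $\sum jy_j\partial_j$. Hence $U_C$ is open.

Extend $\eta$ to $U_C$ by invariance under $\varphi_t$. The map (10) intertwines the two flows, so it is a diffeomorphism onto $C\times\mathbf R^{n-1}$.

A fibre of $\eta$ lifts to an open set $O\subset\tilde L$ which $\mathrm{dev}$ maps diffeomorphically onto $\mathbf R^{n-1}$. It is also closed, being the fixed point set of $(\mathrm{dev}|_O)^{-1}\circ\mathrm{dev}$. So the fibre is a whole leaf. ∎

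The sets $U_C$ are disjoint and noncompact. Therefore $W=M\setminus\bigcup U_C$ is nonempty. It is compact and saturated, and it misses $S_n$.

**Lemma 7.2.** *If a nonempty compact saturated set $X$ misses $S_2$, then $n=3$ and the system is globally feedback equivalent to (6).*

**Proof.** By (9), the forms
$$\alpha=\frac{dy_0}{y_1},\qquad \mu=\frac{dy_0\wedge\dots\wedge dy_{n-1}}{y_1^n}$$
are well defined on $M\setminus S_2$. They satisfy
$$\varphi_t^*\alpha=e^{-t}\alpha,\qquad \varphi_t^*\mu=e^{n(n-3)t/2}\mu.$$

Choose a Riemannian metric with $|\alpha|=1$ near $X$. At points of $X$, the map $d\varphi_1$ multiplies the component normal to the leaves by $e^{-1}$. Since $X$ is saturated and compact,
$$\operatorname{dist}(\varphi_1(x),X)\le e^{-1}\operatorname{dist}(x,X)+O(\operatorname{dist}(x,X)^2).$$
So for all small $\varepsilon$, the $\varepsilon$-neighborhood $X_\varepsilon$ is mapped into $X_{\varepsilon/2}$. For the volume defined by $\mu$ this gives
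$$e^{n(n-3)/2}\operatorname{vol}X_\varepsilon\le\operatorname{vol}X_{\varepsilon/2}.$$
It follows that $n=3$, and that the open sets $\{\varepsilon/2<\operatorname{dist}(\cdot,X)<\varepsilon\}$ are empty for all small $\varepsilon$. Thus $X$ is open, and $X=M$.

By (9), the field $B=y_1\partial_2$ is global and spans $\Delta_0$. The fields $E,B$ are independent, preserve $\mu$, and satisfy $[E,B]=-B$. They generate a smooth, locally free, volume-preserving action of the orientation-preserving affine group of the line. By Ghys' theorem ([10]; see also [2, theorem 1.1]), every such action on a compact connected three-manifold is smoothly conjugate to a homogeneous one. That is, $M=\Gamma\backslash G$, where $G$ is $\widetilde{SL}_2(\mathbf R)$ or $\mathrm{Solv}$, and $E,B$ are left-invariant.

Since $G$ is unimodular, there is a nonzero left-invariant field $Y$ with $[E,Y]=Y$. The function $\psi=\alpha(Y)$ is nowhere zero and satisfies $E\psi=0$. Hence
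$$E(Y\psi)=Y\psi,\qquad E(B\psi)=-B\psi.$$
A bounded solution of $E\kappa=\pm\kappa$ vanishes. So $\psi$ is constant, and we scale $Y$ to make $\psi=1$.

Since $\alpha(a)=1$, we have $a\equiv Y+\kappa E$ modulo $B$, for some function $\kappa$. In the charts, $[E,a]\equiv a$ modulo $B$. Hence $E\kappa=\kappa$ and $\kappa=0$. The system is thus equivalent to $\dot x=Y+uB$.

In $\mathrm{Solv}$ the fields $Y,B$ would commute, contrary to regularity. In $\mathfrak{sl}_2(\mathbf R)$, an automorphism and a rescaling of $u$ give (6). ∎

From now on assume that every nonempty compact saturated set meets $S_2$.

**Lemma 7.3.** *The set $W$ is a finite union of compact leaves. Each contains a loop whose holonomy has derivative in $(0,1)$.*

**Proof.** First we show that every nonempty compact saturated set $X\subset W$ meets $S_{n-1}$. Let $k$ be the largest index with $X\cap S_k\ne\emptyset$. Then $2\le k\le n-1$.

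Suppose $k\le n-2$. Since $k+1<2k$, formula (9) gives $\tilde y_k=h'y_k$ and $\tilde y_{k+1}=h'y_{k+1}$ on $S_k$. So $y_{k+1}/y_k$ is a well-defined continuous function on the compact set $X\cap S_k$. It has no maximum, because $y_{k+1}$ can be varied within this set. This contradiction gives $k=n-1$.

The set $S_{n-1}$ is a compact invariant surface. Off $S_n$ it carries the form $\omega=dy_0/y_{n-1}$, whose kernel is spanned by $E$, and
$$\varphi_t^*\omega=e^{-(n-1)t}\omega.$$
Thus along the compact invariant set $\Lambda=W\cap S_{n-1}$, the flow on this surface contracts transversally at a uniform exponential rate. Consequently the Poincaré maps along orbit segments in $\Lambda$ are defined on transversals of a fixed size, and their Lipschitz constants tend to zero as the duration grows.

Every forward orbit in $\Lambda$ contains points arbitrarily close in space and far apart in time. It therefore has a return map contracting a transversal into itself, and converges to a hyperbolic attracting closed orbit. The basins of these closed orbits in $S_{n-1}$ are open, disjoint, and cover $\Lambda$. So there are finitely many. The part of $\Lambda$ in each basin is compact and invariant, and hence is the closed orbit itself.

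At each such orbit, a short transversal in $S_{n-1}$ is transverse to the leaves and meets $W$ only once. The leaf containing the orbit is therefore embedded and open in $W$. Removing these finitely many leaves from $W$ leaves a compact saturated set which misses $S_{n-1}$, so nothing remains. Each of these leaves is then also closed. Its closed orbit is the required loop. ∎

Let $L\subset W$ be a leaf. The foliation is transversely oriented, so a thin collar of $L$ has two halves, each lying in one set $U_C$. Since $n\ge3$, the manifold $U_C\cong C\times\mathbf R^{n-1}$ has one end. Hence each $U_C$ contains exactly one half-collar of a leaf of $W$, and this half-collar is a neighborhood of its end.

By Sternberg's theorem [23], a smooth germ of the line with derivative $\lambda_0\in(0,1)$ at a fixed point is smoothly conjugate to its linear part. Choose a positively oriented transversal coordinate $y$ at $L$ in which the holonomy of the loop from lemma 7.3 is $y\mapsto\lambda_0y$.

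On the side $y>0$, the map $\eta$ of lemma 7.1 lifts to a strictly monotone real function $\hat\eta(y)$. Every holonomy germ $g$ of $L$ preserves $\eta$, so $\hat\eta\circ g-\hat\eta$ is constant. Hence these germs commute on this side, and for small $y>0$,
$$g(y)=\lim_{j\to\infty}\lambda_0^{-j}g(\lambda_0^jy)=g'(0)y.$$
The same holds for $y<0$. So near $L$ there are first integrals $y_0$, vanishing on $L$, which are determined up to positive constant factors.

The closed form $\theta=dy_0/y_0$ is now defined in each $U_C$ on a set $C\times\{\xi\in\mathbf R^{n-1}:|\xi|>R\}$. There it is a nowhere zero multiple of $d\eta$. Since $\theta$ is closed and the exterior of the ball is connected, the multiplier depends only on $\eta$. Thus $\theta$ extends to all of $U_C$. On $U_C$ take $y_0=\pm\exp\int\theta$, with the sign of its half-collar.

We have covered $M$ by Brunovsky charts whose transition maps are positive dilations of $\mathbf R^n$. The charts omit the origin, because $y_0\ne0$ off $W$ and $W$ misses $S_n$. The metric $|dy|/|y|$ is therefore defined on $M$, and is complete by compactness.

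Hence the developing map $\tilde M\to\mathbf R^n\setminus\{0\}$ is a covering, and so a diffeomorphism since $n\ge3$. The deck group is a discrete cocompact group of positive dilations. This gives (5). ∎

## 8. Appendix. Proof of theorem 3.3.

On a simply connected manifold, the line bundles $\Delta_0$ and $\Delta_k/\Delta_{k-1}$ are trivial. This proves the converse statement.

Let $M$ be connected, noncompact and parallelizable. By Hirsch's theorem [13], there is an immersion $(x_1,\dots,x_n):M\to\mathbf R^n$. The *$i$-leaves* of an open subset are the components of the level sets of $(x_1,\dots,x_i)$ in it.

It suffices to find an open subset diffeomorphic to $M$, and functions $f_1,\dots,f_{n-1}$ on it, such that $f_i$ depends locally only on $x_1,\dots,x_{i+1}$ and maps every $i$-leaf onto $\mathbf R$. Then $a=\sum f_i\partial_i$ and $b=\partial_n$ satisfy (A) and (B). Starting with $M_0=M$, we construct $M_i\subset M_{i-1}$ and $f_i$ for $i=1,\dots,n-2$. Write $x'=(x_1,\dots,x_i)$ and $x''=(x_{i+2},\dots,x_n)$.

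*Transversals.* There is a locally finite family of disjoint closed coordinate discs in the directions $x'$ whose interiors meet all $i$-leaves of $M_{i-1}$. To obtain it, treat in turn the boxes of a locally finite cover by compact coordinate boxes. The discs already chosen meet each slice $x'=\mathrm{const}$ of the current box in a finite set. So finitely many small new discs, avoiding the old ones, meet all these slices in their interiors. A small change of their remaining coordinates makes them disjoint.

*The function $f_i$.* Center the coordinates at one of these discs, of radius $\varrho$. Consider
$$P=\Big\{0<x_{i+1}<\varepsilon\big(1-|x'|^2/\varrho^2-|x''|^2/\varepsilon^2\big)\Big\}.$$
Choose the numbers $\varepsilon$ so small that the closures of the sets $P$ are disjoint and locally finite. Let $\Sigma$ be the closed upper boundary of $P$, a smooth compact $(n-1)$-disc.

Take a smooth function $\chi$ on $[0,1)$ which vanishes near $0$ and is unbounded above and below. Put
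$$f_i=\chi\left(\frac{x_{i+1}}{\varepsilon(1-|x'|^2/\varrho^2)}\right)\ \text{ in each }P,\qquad f_i=0\ \text{ elsewhere}.$$
Off the discs $\Sigma$, this function is smooth and locally independent of $x''$. Taking $x''=0$ shows that it is unbounded above and below on every $i$-leaf of $M_{i-1}$ with these discs deleted.

*The set $M_i$.* Join the center of each $\Sigma$ to infinity by a properly embedded ray which leaves it transversally and otherwise avoids all the discs $\Sigma$. Here $n\ge3$, so the rays can be chosen disjoint and locally finite. By general position we may also assume that $x_1$ has discrete level sets on them. Let $M_i$ be the complement of the discs $\Sigma$ and the rays.

This removal preserves the diffeomorphism type. Indeed, choose coordinates in which $\Sigma$ is flat and convex and its ray starts along a radius. Multiply the radial field by a nonnegative function which vanishes exactly on $\Sigma$ and equals $1$ outside a small neighborhood. Matching flow times identifies the complement of $\Sigma$ with the complement of its center, preserving the radii. The same device, applied to the longitudinal field in a tube around a ray, identifies the tube minus the closed ray with the whole tube.

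For $j\le i$, each $j$-leaf has dimension at least two. It loses only a discrete set and a locally finite family of disjoint smooth compact discs of codimension one. What remains is connected and dense in that leaf. Hence $f_j$ is still unbounded in both directions on it, and so is onto $\mathbf R$.

*The last link.* Take a smooth proper function $\sigma\ge0$ on $M_{n-2}$, and put $f_{n-1}=\sigma\sin\sigma$. Each $(n-1)$-leaf is closed, and it is noncompact because $x_n$ is strictly monotone on it. Thus $\sigma$ is unbounded on it, and $f_{n-1}$ takes all real values there. ∎
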